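# Error estimates of a localized training-free diffusion model: logarithmic sample size for targets with an $\ell_p$-Lipschitz denoiser, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free diffusion models compute labeled noise–sample pairs from the closed-form score of a Gaussian mixture centered at the data. Even for a product target, these labels approach the ground truth only when the training set is exponentially large in the dimension $d$. We show that running the model on small, data-selected sets of coordinates removes this obstruction. Assume that the target lies in $[-1,1]^d$ and that its denoiser has a dimension-free Lipschitz bound in $\ell_p$ for one $p\ne2$, uniformly over diagonal noise levels. Then $\mathcal O(\log d)$ samples give any fixed root mean square accuracy in every coordinate of the noise-to-sample map. The estimate includes the data, discretization and supervised learning errors, and it requires no dependency graph or density. It also covers posterior sampling from coordinatewise Gaussian observations with bounded signal-to-noise ratio. The constants grow rapidly with the accuracy. The order $\log d$ is optimal, and for $p=2$ every method needs $\Omega(d)$ samples.

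## 1. Introduction

A score-based diffusion model transports Gaussian noise to the target along a reverse-time ODE driven by the score. The training-free model of Liu et al. [2] replaces the learned score with a Monte Carlo sum over the training set. Each ODE solve yields a labeled pair, and a one-step generator is fitted to these pairs by least squares.

Wang et al. [1] split the error of this generator into a data error, a discretization error and a supervised learning error. For data in a fixed Euclidean ball and step size $h$, they bound the second term by $\mathcal O(dh)$ in $\ell_2$, and by $\mathcal O(h\log d)$ in $\ell_\infty$ when the mixture covariance is diagonal. They do not estimate the other two terms. The data error, however, decides whether the method can work in high dimension. For the uniform law on $\{\pm1\}^d$ it remains of order one per coordinate with up to $e^{d/4}$ samples, whatever mixture covariance is used (Theorem 4.1).

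We obtain a logarithmic dimension dependence for the total error. Besides bounded coordinates, our only hypothesis on the target is of the kind that a Grönwall argument in $\ell_\infty$ calls for: its denoiser is Lipschitz in some $\ell_p$ with $p\neq2$, uniformly over diagonal noise levels (Assumption 3.1). To generate coordinate $i$, we run the training-free model on a small *window* of coordinates containing $i$ and keep the $i$-th output. All windows share one noise vector, and they are selected from the data.

The analysis has three main outcomes. First, the Lipschitz hypothesis forces the exact flow to be approximately local. Every coordinate has a window of size $r$ whose marginal flow reproduces it up to $Ce^{-c\sqrt{\log r}}$, independently of $d$ (Theorem 3.6). Second, $\mathcal O(\log d)$ samples suffice to select the windows, compute the labels and fit the generator to any fixed accuracy (Theorem 3.9). The same holds for posterior sampling given noisy observations of the coordinates. Third, the order $\log d$ is optimal, and the exclusion of $p=2$ is necessary: under a Euclidean Lipschitz bound, $\Omega(d)$ samples are needed (Theorem 4.1).

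Our error measure is the largest root mean square error over the coordinates, which is weaker than the expected $\ell_\infty$ norm. The general dependence on the accuracy is poor, and Section 3.3 gives two improvements. The window search takes time $\mathcal O(d^{2r}\log^2d)$ when no candidate windows are supplied.

Section 2 defines the method, Section 3 proves the error estimates, and Section 4 proves the lower bounds.

### 1.1. Related work on error estimates for localized samplers

The exact noise-to-sample map is the heat flow map of Kim and Milman [3]. Its Lipschitz properties are studied in [4]. Chewi, Eichinger and Pooladian [5] bound its variation in terms of the Wasserstein distance or relative entropy between the full targets. In our regime neither quantity is small for the empirical measure.

Computing on overlapping windows and keeping their centers is the domain localization of ensemble Kalman filtering [6]. Rebeschini and van Handel [7] proved dimension-free local bounds for block particle filters on a given graph with weak interactions. Closed-form patch scores appear in Kamb and Ganguli [8].

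The closest error analyses are those of Gottwald et al. [9] and Cui, Liu and Tong [10], who obtain dimension-free bounds for marginals of localized score models. The main estimates of [9] assume a strongly log-concave Markov random field on a known graph of polynomial growth, and the case of unknown structure is left aside. Unknown graphs can be learned from $\mathcal O(\log d)$ samples for discrete models with interactions of bounded order and strength [11]. We assume no Markov property, and we estimate the transport map itself.

Several ingredients are borrowed. Assumption 3.1 is a form of spectral independence under all external fields [12]. The hypercontractive argument in Lemma 3.4 is Friedgut's [13], which Austin [14] adapted to $\ell_\infty$-Lipschitz functions on product spaces. Iterating the Poincaré inequality, as in Lemma 3.2, is standard in higher-order concentration [15]. The selection rule follows Goldenshluger and Lepski [16]. The step that connects these tools to the training-free model is the exact error identity of Lemma 3.5.

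## 2. Problem setting

Let $X\sim\mu$ take values in $[-1,1]^d$, and let $x^1,\dots,x^{2J}$ be independent samples from $\mu$. To include Bayesian inference, we allow an observation
$$O=\eta\odot X+\xi,\qquad 0\le\eta_j\le\bar\eta,$$
where $\eta$ is known and $\odot$ is the entrywise product. The choice $\eta=0$ is unconditional sampling, as in [1]. The vectors $\xi,Z,Y$ are independent standard Gaussians, independent of $X$. We seek a generator $F(\omega)$, with input $\omega=(Y,O)$, that reproduces the ground-truth label defined below.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $|\cdot|_q$ for the $\ell_q$ norm, and $\|\cdot\|_{p\to p}$ for the induced matrix norm. The norm $\|\cdot\|$ is the $L^2$ norm over a fresh input $\omega$, with the training set fixed. A subscript $S\subseteq[d]$ denotes restriction to the coordinates in $S$.

### 2.1. Overview of the training-free diffusion model

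For a compactly supported law $\nu$ on $\mathbb R^n$, define its *tilts* by
$$\nu_{\theta,b}(dx)\propto\exp\Big(\langle\theta,x\rangle-\tfrac12\sum_jb_jx_j^2\Big)\nu(dx),\qquad\theta\in\mathbb R^n,\quad b\in[0,\infty)^n .$$
For a window $S$, let
$$m^S(a,u,o)=\mathbb E[X_S\mid aX_S+Z_S=u,\ O_S=o].$$
This is the mean of the tilt of $\mu_S$ with
$$\theta=au+\eta_S\odot o,\qquad b_j=a^2+\eta_j^2. \tag{2.1}$$
The reverse ODE on $S$ is
$$\frac{du^S}{da}=m^S(a,u^S,O_S),\qquad u^S(0)=Y_S. \tag{2.2}$$
Its drift is bounded and Lipschitz in $u$ on bounded time intervals. Given $O_S$, the law of $aX_S+Z_S$ solves the associated continuity equation. Hence
$$(u^S(a),O_S)\overset{\rm law}{=}W_{a,S}:=(aX_S+Z_S,O_S). \tag{2.3}$$

Fix an inflation level $\sigma\in(0,1]$, put $A=1/\sigma$, and define the label $T^S=\sigma u^S(A)$. We omit $S$ when $S=[d]$. For $\eta=0$, Eq. (2.2) is the reverse ODE of [1] with mixture covariance $\sigma^2\mathbf I_d$ and centers distributed as $\mu$. The change of variables is $z_t=\rho_t\,u((1-t)/\rho_t)$ with $\rho_t^2=(1-t)^2\sigma^2+t$.

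We have $\frac{d}{da}(u_i/a)=-(u_i-am_i)/a^2$. By Eq. (2.3), $u_i-am_i$ has the law of $\mathbb E[Z_i\mid W_a]$, so its $L^2$ norm is at most one. Thus the ground-truth label $T^{\rm true}=\lim_{a\to\infty}u(a)/a$ exists in $L^2$, and
$$\|T_i^{\rm true}-T_i\|\le\sigma,\qquad (T^{\rm true},O)\overset{\rm law}{=}(X,O). \tag{2.4}$$

The training-free model replaces $\mu_S$ by the empirical measure $\hat\mu_S$ of $x_S^1,\dots,x_S^J$. With $\theta,b$ as in Eq. (2.1), its drift is
$$\hat m^S(a,u,o)=\frac{\sum_{n\le J}x_S^n\exp\big(\langle\theta,x_S^n\rangle-\frac12\sum_{j\in S}b_j(x_j^n)^2\big)}{\sum_{n\le J}\exp\big(\langle\theta,x_S^n\rangle-\frac12\sum_{j\in S}b_j(x_j^n)^2\big)}.$$
We apply $K$ Euler steps on the grid $a_k=kA/K$:
$$\hat u^{k+1}=\hat u^k+\frac AK\,\hat m^S(a_k,\hat u^k,O_S),\qquad \hat u^0=Y_S,\qquad\hat T^S=\sigma\hat u^K. \tag{2.5}$$
Both $T_i^S-\sigma Y_i$ and $\hat T_i^S-\sigma Y_i$ are time averages of a drift coordinate, so they lie in $[-1,1]$.

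### 2.2. Window selection and supervised learning of the generative model

The second half of the training set provides $J$ independent copies of $\omega$, namely $(y^n,\eta\odot x^{J+n}+\xi^n)$ with fresh Gaussians $y^n,\xi^n$. Let $\|\cdot\|_J$ be the empirical $L^2$ norm over these inputs.

Fix an integer $r\ge2$. For each $i$, let $\mathcal W_i$ be a nonempty family of windows that contain $i$ and have at most $r$ elements. We select the window whose label changes least under enlargement:
$$S_i\in\arg\min_{S\in\mathcal W_i}\Delta_i(S),\qquad\Delta_i(S)=\max_{S'\in\mathcal W_i}\|\hat T_i^S-\hat T_i^{S\cup S'}\|_J. \tag{2.6}$$
The generator is fitted with the mean square loss:
$$F_i=\sigma Y_i+\phi_i,\qquad\phi_i\in\arg\min_{\phi\in\mathcal F_{S_i}}\|\sigma Y_i+\phi-\hat T_i^{S_i}\|_J. \tag{2.7}$$
For definiteness, $\mathcal F_S$ consists of step functions of $\omega_S\in\mathbb R^{2|S|}$ on the grid of mesh $r^{-2}$. They take values in $r^{-1}\mathbb Z\cap[-1,1]$ and vanish outside the centered cube of half-width $\lceil\bar\eta\rceil+r^2$.

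## 3. Error estimates of the localized training-free diffusion model

The analysis addresses three questions:

- *When does the flow of a low-dimensional marginal reproduce a coordinate of the full flow?*
- *Can suitable windows be found without knowing how the coordinates interact?*
- *How many samples make the total error small?*

**Assumption 3.1.** A bounded random vector with law $\nu$ is said to satisfy $\mathrm{Lip}(p,L)$ if
$$\|\operatorname{Cov}(\nu_{\theta,b})\|_{p\to p}\le L\qquad\text{for all }\theta\text{ and all }b\ge0 .$$
We assume that $X$ satisfies $\mathrm{Lip}(p,L)$ for some $p\in[1,\infty]$.

For diagonal $\Sigma$, the denoiser $\mathbb E[X\mid X+\Sigma^{1/2}Z=z]$ is the mean of a tilt with $\theta=\Sigma^{-1}z$. Its Jacobian in $\theta$ is the covariance of that tilt. The assumption thus says that every such denoiser is $L$-Lipschitz in $\ell_p$ as a function of $\Sigma^{-1}z$. Examples are given in Section 3.3.

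We use three elementary consequences.

1. By symmetry and Riesz–Thorin interpolation, $\mathrm{Lip}(p,L)$ implies the same bound for all exponents between $p$ and its conjugate. Hence $\mathrm{Lip}(2,L)$ always holds, and if $p\ne2$ we may take $2<p\le4$.
2. The condition passes to tilts and to subvectors.
3. We have $W_a=H_aX+(Z,\xi)$ with $H_ax=(ax,\eta\odot x)$. Every tilt of $H_aX$ is the image of a tilt of $X$. So $H_aX$ satisfies $\mathrm{Lip}(2,L(A^2+\bar\eta^2))$ for $a\le A$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p,L,\sigma,\bar\eta$. The total error is
$$T_i^{\rm true}-F_i=\underbrace{T_i^{\rm true}-T_i}_{\text{inflation}}+\underbrace{T_i-T_i^{S_i}}_{\text{localization}}+\underbrace{T_i^{S_i}-\hat T_i^{S_i}}_{\text{sampling and discretization}}+\underbrace{\hat T_i^{S_i}-F_i}_{\text{supervised learning}} .$$
The first term is bounded in Eq. (2.4). The main difficulty is the second.

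### 3.1. The localization error

#### 3.1.1. Dimension-free regularity of the exact flow

**Lemma 3.2.** *Let $V$ satisfy $\mathrm{Lip}(2,L)$, and let $W=V+Z$ with $Z$ an independent standard Gaussian.*

*(i) For every index set $I$, possibly empty, and every smooth $f$ with $f(W),\nabla f(W)\in L^2$,*
$$\mathbb E\operatorname{Var}(f(W)\mid W_I)\le e^L\,\mathbb E\sum_{j\notin I}(\partial_jf(W))^2 .$$

*(ii) The cumulant tensors of $V$ satisfy $|\kappa_{k+1}(v,\cdot)|\le e^{kL}k!$ for all $k\ge1$ and all unit vectors $v$.*

*Proof.* Consider Eq. (2.2) for $V$, without observations, on $0\le a\le1$. Its drift is $aL$-Lipschitz, so $W$ is an $e^{L/2}$-Lipschitz image of a standard Gaussian. The Gaussian Poincaré inequality gives (i) for $I=\emptyset$. Given $W_I$, the remaining coordinates of $W$ are a subvector of a tilt of $V$ plus independent Gaussian noise. Applying the case $I=\emptyset$ conditionally proves (i).

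Part (ii) is clear for $k=1$. For $k\ge2$, the vectors $V$ and $W$ have the same cumulant $\kappa_{k+1}$. Define the tensor-valued Appell polynomials
$$P_k(w)=\nabla_\theta^k\,\frac{e^{\langle\theta,w\rangle}}{\mathbb Ee^{\langle\theta,W\rangle}}\Big|_{\theta=0}.$$
Then $P_0=1$ and $\mathbb EP_k(W)=0$ for $k\ge1$. For a symmetric $k$-tensor $B$, we have $\partial_j\langle B,P_k\rangle=k\langle B(e_j,\cdot),P_{k-1}\rangle$. By (i) and induction,
$$\mathbb E\langle B,P_k(W)\rangle^2\le e^{kL}(k!)^2|B|^2 .$$
Finally, $\langle\kappa_{k+1}(v,\cdot),B\rangle=\operatorname{Cov}(\langle v,W\rangle,\langle B,P_k(W)\rangle)$, which is at most $e^{(k+1)L/2}k!\,|B|$ by Cauchy–Schwarz. ∎

For a smooth map $\Psi$ between Euclidean spaces, put
$$[\Psi]_k=\frac1{k!}\sup_w\sup_{|v|=1}|\nabla^k\langle v,\Psi\rangle(w)| .$$
Call $\Psi$ *$R$-analytic*, where $R\ge1$, if $[\Psi]_k\le R^k$ for all $k\ge1$. For a scalar or vector-valued function $g$,
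$$\frac{|\nabla^k(g\circ\Psi)|}{k!}\le\sum_{l=1}^k\frac{\sup|\nabla^lg|}{l!}\sum_{\substack{k_1+\dots+k_l=k\\k_j\ge1}}[\Psi]_{k_1}\cdots[\Psi]_{k_l}. \tag{3.1}$$
To see this, compose the two Taylor expansions. Each term is obtained from $\nabla^lg/l!$ by applying the tensor product of the operators $v\mapsto\nabla^{k_j}\langle v,\Psi\rangle/k_j!$ and then symmetrizing. Operator norms multiply under Hilbert tensor products, and symmetrization is a contraction.

**Lemma 3.3.** *Under Assumption 3.1, let $\Phi$ be the flow of Eq. (2.2) from time $a$ to time $a'$, where $0\le a\le a'\le A$. Regard it as a map of $w=(u,o)$ that fixes $o$. Then $\Phi$ is $C$-analytic and $\|\nabla\Phi\|_{p\to p}\le C$. The same holds with any bounded vector satisfying $\mathrm{Lip}(p,L)$ in place of $X_S$.*

*Proof.* The velocity is $\mathbf v=(m^S,0)$. Its Jacobian sends $(\dot u,\dot o)$ to $(\operatorname{Cov}\cdot(a\dot u+\eta_S\odot\dot o),0)$, where the covariance is that of a tilt. Its $\ell_p$ norm is therefore at most $L(A+\bar\eta)$, and Grönwall's inequality bounds $\|\nabla\Phi\|_{p\to p}$.

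The $\theta$-derivatives of the mean of a tilt are its cumulants. By Lemma 3.2(ii) and Eq. (2.1), $\mathbf v$ is $R$-analytic with $R=e^L(A+\bar\eta)$. Each $[\Phi]_k$ is bounded on the time interval, by Eq. (3.1), Grönwall's inequality and induction on $k$.

Put $\rho=e^{-2RA}/(4R)$. For fixed $n$, let $\psi(a')=\sum_{k\le n}[\Phi]_k\rho^k$. Applying Eq. (3.1) to the integral form of the ODE gives
$$\psi(a')\le\chi(a'):=\rho+\int_a^{a'}\sum_{l=1}^n(R\psi(t))^l\,dt .$$
The function $\chi$ is continuous, and $\chi'\le2R\chi$ almost everywhere as long as $\chi\le1/(2R)$. Hence $\chi\le\rho e^{2RA}=1/(4R)$ throughout. Since $n$ is arbitrary, $[\Phi]_k\le\rho^{-k}$ for all $k$. The proof has not used the bound $|X_j|\le1$. ∎

The next lemma is where $p\ne2$ enters.

**Lemma 3.4.** *(i) Suppose that $g$ is vector-valued and $\sup|\nabla^kg|\le R^kk!$ for all $k\ge1$, with $R\ge1$. Its Hermite truncation at degree $N$ satisfies*
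$$\mathbb E|g(Y)-g^{\le N}(Y)|^2\le Ce^{-c\sqrt N},$$
*with constants depending only on $R$.*

*(ii) Let $W$ be as in Lemma 3.2, and let $4/3\le q<2$. Let $f$ be a scalar $R$-analytic function with $\sup|\nabla f|_q\le R$. For every integer $n\ge1$ there is a set $I$ of at most $n$ indices such that*
$$\mathbb E\sum_{j\notin I}(\partial_jf(W))^2\le Ce^{-c\sqrt{\log n}},$$
*with constants depending only on $q,L,R$.*

*Proof.* (i) Let $g^{(l)}$ be the Hermite component of degree $l$. Then
$$\mathbb E|\nabla^kg|^2=\sum_ll(l-1)\cdots(l-k+1)\,\mathbb E|g^{(l)}|^2 .$$
For $1\le k\le N/2$, the part of degree above $N$ therefore has squared norm at most $(2R^2k^2/N)^k$. Take $k=\lfloor\sqrt N/(3R)\rfloor$, which makes this at most $e^{-k}$. If this $k$ is zero, the Gaussian Poincaré inequality gives the bound $R^2$.

(ii) By Lemma 3.3 with $A=1$ and $\eta=0$, we can write $W=\Phi(Y)$ with $\Phi$ $C$-analytic. Put $g=\nabla f\circ\Phi$. Since $|\nabla^l\nabla f|\le R(2R)^ll!$, Eq. (3.1) gives $|\nabla^kg|\le C^kk!$. Thus (i) applies to $g$.

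Gaussian hypercontractivity states that $\|P\|_{L^4}\le3^{N/2}\|P\|_{L^2}$ for polynomials $P$ of degree at most $N$. Applying Hölder's inequality to $\|g_j^{\le N}\|_{L^2}^2=\mathbb E[g_jg_j^{\le N}]$, we obtain
$$\|g_j^{\le N}\|_{L^2}\le3^{N/2}\|g_j\|_{L^q}.$$
Also $\sum_j\|g_j\|_{L^q}^q\le R^q$. Let $I$ index the $n$ largest of these norms, or all of them if there are fewer than $n$. Outside $I$ they are at most $Rn^{-1/q}$. Hence
$$\sum_{j\notin I}\|g_j\|_{L^2}^2\le Ce^{-c\sqrt N}+3^NR^2n^{1-2/q}.$$
The choice $N=\lfloor(2/q-1)\log n/(2\log3)\rfloor$ finishes the proof. ∎

#### 3.1.2. Comparison of the full flow with a marginal flow

Fix a coordinate $i$. Let $f_a(w)$ be the $i$-th coordinate of the label obtained by starting the full ODE from $w=(u,o)$ at time $a$. For $S\ni i$, define $g_a(w_S)$ in the same way from the ODE on $S$. The sensitivity of the label to the state outside $S$ is
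$$\beta_i(S)=\max_{0\le a\le A}\Big(\mathbb E\sum_{j\notin S}\big[(\partial_{u_j}f_a)^2+(\partial_{o_j}f_a)^2\big](W_a)\Big)^{1/2}.$$
It can only decrease when $S$ is enlarged.

The full and marginal drifts may differ by order one on most coordinates of a window, so a direct Grönwall comparison is of no use. We use instead that their difference has conditional mean zero.

**Lemma 3.5.** *For $i\in S$, with all functions evaluated at $W_a$,*
$$\|T_i-T_i^S\|^2=2\int_0^A\mathbb E\Big[\big(f_a-\mathbb E[f_a\mid W_{a,S}]\big)\,\big\langle X_S-m^S,\nabla_ug_a\big\rangle\Big]\,da. \tag{3.2}$$

*Proof.* Let $w(a)=(u(a),O)$ be the full trajectory, and let $m_S$ be the restriction of the full drift to $S$. We have
$$f_a(w(a))=T_i,\qquad g_A(w_S(A))=T_i,\qquad g_0(w_S(0))=T_i^S .$$
The function $g_a$ solves the transport equation $\partial_ag_a+\langle m^S,\nabla_ug_a\rangle=0$. Differentiating it along the full trajectory gives
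$$T_i-T_i^S=\int_0^A\langle m_S-m^S,\nabla_ug_a\rangle(w(a))\,da .$$
By Eq. (2.3), both $T_i$ and $T_i^S$ have the law of $X_i+\sigma Z_i$. Their second moments agree, and so
$$\|T_i-T_i^S\|^2=2\,\mathbb E[T_i(T_i-T_i^S)]=2\int_0^A\mathbb E\big[f_a\,\langle m_S-m^S,\nabla_ug_a\rangle\big]\,da .$$
In the last expectation $w(a)$ can be replaced by $W_a$, again by Eq. (2.3). Since $m_S=\mathbb E[X_S\mid W_a]$, we may replace $m_S$ by $X_S$. Since $m^S=\mathbb E[X_S\mid W_{a,S}]$ and $\nabla_ug_a$ is a function of $W_{a,S}$, we may then subtract $\mathbb E[f_a\mid W_{a,S}]$ from $f_a$. ∎

**Theorem 3.6.** *Under Assumption 3.1, every window $S\ni i$ satisfies*
$$\|T_i-T_i^S\|^2\le C\beta_i(S). \tag{3.3}$$
*If $p\ne2$, then for every $i$ and every $r\ge2$ there is a window $S\ni i$ with*
$$|S|\le r,\qquad\beta_i(S)\le Ce^{-c\sqrt{\log r}}. \tag{3.4}$$

*Proof.* Apply Cauchy–Schwarz in Eq. (3.2). By Lemma 3.2(i) for $V=H_aX$, the first factor has $L^2$ norm at most $C\beta_i(S)$. The second has $L^2$ norm at most $\sqrt L\sup|\nabla g_a|$, because $\operatorname{Cov}(X_S\mid W_{a,S})\preceq L\mathbf I$. This is at most $C$ by Lemma 3.3, which proves Eq. (3.3).

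Now take $2<p\le4$, with conjugate exponent $q$. By Lemma 3.3, $f_a$ is $C$-analytic and $|\nabla f_a|_q\le C$. Put $n=\lfloor\sqrt{r-1}\rfloor$, and apply Lemma 3.4(ii) to $f_a$ and $W_a$ at the times $a=A/n,2A/n,\dots,A$. Let $S$ consist of $i$ and of every $j$ for which $u_j$ or $o_j$ is selected at one of these times. Then $|S|\le n^2+1\le r$.

It remains to control the intermediate times. The vector $\Gamma(a)=\nabla f_a(w(a))$ solves the adjoint equation $\Gamma'=-(\nabla\mathbf v)^\top\Gamma$, so $|\Gamma'|\le C$. The expression maximized in $\beta_i(S)$ is thus $C$-Lipschitz in $a$. We conclude that $\beta_i(S)\le Ce^{-c\sqrt{\log n}}+C/n$, which implies Eq. (3.4). ∎

### 3.2. Error estimates for the computed labels and the generator

#### 3.2.1. The error bound for a single window

**Lemma 3.7.** *Under Assumption 3.1, fix a window $S$ of size $s$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$,*
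$$\|\hat T^S-T^S\|\le\frac{Cs}K+e^{Cs}\sqrt{\frac{\log(1/\delta)}J}.$$

*Proof.* Let $u^k$ be the Euler iterates with the exact drift $m^S$, which is $AL$-Lipschitz in $u$. Differentiating the tilt along the exact solution gives
$$\frac{d^2u^S}{da^2}=\operatorname{Cov}\big(X_S,\ \langle u^S+am^S,X_S\rangle-a|X_S|^2\big),$$
where the covariance is taken under the tilt in Eq. (2.1). The norm of this vector is at most $L(|Y_S|+2A\sqrt s)+A\sqrt L\,s$. The classical Euler estimate yields
$$|u^K-u^S(A)|\le C(|Y_S|+s)/K. \tag{3.5}$$

Let $\ell_k(x,\omega)$ be the density, with respect to $\mu_S$, of the tilt at $(a_k,u^k,O_S)$. It does not depend on the training set. Since $|u^k|\le|Y_S|+A\sqrt s$ and $|x|\le\sqrt s$,
$$\ell_k(x,\omega)\le\exp\big(C\sqrt s\,(|Y_S|+|O_S|)+Cs\big).$$
The right side has $L^2$ norm at most $e^{Cs}$. At the point $(a_k,u^k,O_S)$ we have the identity
$$\hat m^S-m^S=\int x\,\ell_k\,d(\hat\mu_S-\mu_S)-\hat m^S\int\ell_k\,d(\hat\mu_S-\mu_S).$$

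Regard $\Xi(x)=\ell_k(x,\omega)\,(x,\sqrt s)$ as an element of the Hilbert space $\mathcal H$ of square-integrable functions of $(k,\omega)$, with $k$ uniform on $\{0,\dots,K-1\}$. Then $\|\Xi(x)\|_{\mathcal H}\le e^{Cs}$ on the cube. The empirical drift is bounded by $\sqrt s$ and is $As$-Lipschitz in $u$. The discrete Grönwall inequality therefore gives
$$\|\hat u^K-u^K\|\le\sqrt2\,Ae^{A^2s}\,\Big\|\frac1J\sum_{n\le J}\Xi(x_S^n)-\mathbb E\,\Xi(X_S)\Big\|_{\mathcal H}.$$
The last norm has mean at most $e^{Cs}/\sqrt J$, and replacing one sample changes it by at most $2e^{Cs}/J$. McDiarmid's inequality and Eq. (3.5) complete the proof. ∎

#### 3.2.2. The total error bound

Suppose that $|\phi|\le2$ and that $\phi$ is fixed given the first half of the training set. Then, with probability at least $1-\delta$,
$$\big|\|\phi\|_J-\|\phi\|\big|\le6\sqrt\lambda,\qquad\lambda=\log(2/\delta)/J. \tag{3.6}$$
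Indeed, Bernstein's inequality gives $\big|\|\phi\|_J^2-\|\phi\|^2\big|\le3\|\phi\|\sqrt\lambda+3\lambda$. If $\|\phi\|\ge\sqrt\lambda$, divide by $\|\phi\|$. Otherwise take square roots.

The next theorem shows that the selection rule adapts to the best candidate window. It also holds for $p=2$.

**Theorem 3.8.** *Under Assumption 3.1, let $\delta\in(0,1/2]$. With probability at least $1-\delta$, for all $i$,*
$$\|\hat T_i^{S_i}-T_i\|\le C\min_{S\in\mathcal W_i}\beta_i(S)^{1/2}+\frac{Cr}K+e^{Cr}\sqrt{\frac{\log(d/\delta)}J}. \tag{3.7}$$

*Proof.* There are at most $d^{2r}$ windows of size at most $2r$, and at most $d^{2r}$ triples $(i,S,S')$ in Eq. (2.6). Apply Lemma 3.7 and Eq. (3.6) with a union bound. With probability at least $1-\delta$, every such window $U$ satisfies
$$\|\hat T^U-T^U\|\le e_1:=Cr/K+e^{Cr}\sqrt{\log(d/\delta)/J},$$
and every empirical norm in Eq. (2.6) is within $e_2:=C\sqrt{r\log(d/\delta)/J}$ of the true norm.

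Let $S^*$ minimize $\beta_i$ over $\mathcal W_i$, and put $e=C\beta_i(S^*)^{1/2}+e_1$. By Eq. (3.3) and the monotonicity of $\beta_i$, we have $\|\hat T_i^U-T_i\|\le e$ whenever $U\supseteq S^*$ and $|U|\le2r$. Hence $\Delta_i(S_i)\le\Delta_i(S^*)\le2e+e_2$. It follows that
$$\|\hat T_i^{S_i}-T_i\|\le\|\hat T_i^{S_i}-\hat T_i^{S_i\cup S^*}\|+e\le\Delta_i(S_i)+e_2+e\le3e+2e_2 .\qquad∎$$

We can now prove the main result.

**Theorem 3.9.** *Let $X\in[-1,1]^d$ satisfy Assumption 3.1 with $p\neq2$. Let $r\ge2$ and $\delta\in(0,1/2]$, and let $\mathcal W_i$ contain all windows $S\ni i$ with $|S|\le r$. If*
$$K\ge r^2,\qquad J\ge r^{Cr}\log(d/\delta),$$
*then with probability at least $1-\delta$ the generator in Eq. (2.7) satisfies*
$$\max_i\|F_i-T_i\|\le Ce^{-c\sqrt{\log r}},\qquad\max_i\|F_i-T_i^{\rm true}\|\le\sigma+Ce^{-c\sqrt{\log r}}.$$
*In particular, for each $\varepsilon\in(0,1)$ one can choose $\sigma,r,K$ independently of $d$ so that $J\ge C(p,L,\bar\eta,\varepsilon)\log(d/\delta)$ ensures $\max_i\|F_i-T_i^{\rm true}\|\le\varepsilon$ with this probability.*

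*Proof.* Work on the event of Theorem 3.8, with $\delta/2$ in place of $\delta$. The hypotheses give $e_1\le C/r$. Equations (3.4) and (3.7) then give $\|\hat T_i^{S_i}-T_i\|\le Ce^{-c\sqrt{\log r}}$.

For $|S|\le r$, the function $T_i^S-\sigma Y_i$ of $\omega_S$ is bounded by one, and it is $C$-Lipschitz by Lemma 3.3. By Chebyshev's inequality, $\omega_S$ leaves the cube defining $\mathcal F_S$ with probability at most $2r^{-3}$. So some member of $\mathcal F_S$ is within $C/r$ of this function in $L^2$.

Moreover, $\log|\mathcal F_S|\le r^{C_0r}$ with $C_0$ depending only on $\bar\eta$. Apply Eq. (3.6) to all functions $\sigma Y_i+\phi-\hat T_i^S$ with $i\le d$, $S\in\mathcal W_i$ and $\phi\in\mathcal F_S$. If the constant in the hypothesis on $J$ is large enough, their empirical and true norms differ by at most $1/r$, with probability at least $1-\delta/2$. The minimizing property in Eq. (2.7) now gives
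$$\|F_i-\hat T_i^{S_i}\|\le C/r+e_1+2/r .$$
This proves the first bound, and Eq. (2.4) gives the second. For the last assertion, take $\sigma=\varepsilon/2$ and then choose $r$ large. ∎

Given $O$, the pair $(F,T^{\rm true})$ couples the generated law with the posterior. The theorem therefore bounds their 2-Wasserstein distance on every set $I$ of coordinates by $\varepsilon\sqrt{|I|}$, in mean square over $O$. This includes $I=[d]$.

At fixed accuracy and confidence, building $F$ takes $\mathcal O(d^{2r}\log^2d)$ operations. Each new sample then takes $\mathcal O(d)$.

### 3.3. Discussion on the error bounds

#### 3.3.1. Targets satisfying the assumption

The following targets satisfy Assumption 3.1 with $p=\infty$ and $L$ independent of $d$.

- **Independent blocks.** The blocks have size at most $L$, their laws are arbitrary, and the partition may be unknown.
- **Dobrushin systems.** Let $\mu\propto e^{H}$ on $\{\pm1\}^d$, where $H$ is multilinear of any degree and $\max_i\sum_j\max_x|\partial_i\partial_jH(x)|\le\vartheta<1$. Tilting does not change this condition. The covariance estimate in [17] gives $L=\mathcal O(1/(1-\vartheta))$. The interaction graph may be complete.
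- **Homogeneous strongly Rayleigh laws.** These laws on $\{0,1\}^d$ include the weighted random spanning tree of any connected graph. Their tilts have nonpositive correlations [18], and each covariance row sums to zero. Hence $L=1/2$.
- **Markov chains.** Suppose that the transition densities, with respect to a fixed probability measure on $[-1,1]$, lie in $[1/\vartheta,\vartheta]$. Every tilt is a Markov chain with Doeblin constant at least $\vartheta^{-2}$. Its covariances are at most $2(1-\vartheta^{-2})^{|i-j|}$ in absolute value.

#### 3.3.2. The dependence on the accuracy

For fixed $\sigma$, Theorem 3.9 approximates $T$ to accuracy $\varepsilon$ with $r=\exp(\mathcal O(\log^2(1/\varepsilon)))$. Its sample size is exponential in $r\log r$. The same scheme does much better when correlations decay, and it need not know the geometry in which they decay.

**Corollary 3.10.** *Suppose that some metric $\varrho$ on $[d]$ satisfies*
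$$\sum_j|\operatorname{Cov}(\mu_{\theta,b})_{ij}|\,e^{\varrho(i,j)}\le L\qquad\text{for all }i,\theta,b .$$
*Suppose also that its balls of radius $t$ have at most $L(1+t)^\alpha$ points, where $\alpha\ge1$. Let $n=J/\log(d/\delta)\ge2$, $r=2+\lfloor c\log n\rfloor$ and $K\ge n$, with $\mathcal W_i$ and $\delta$ as in Theorem 3.9. Then, with probability at least $1-\delta$,*
$$\max_i\|\hat T_i^{S_i}-T_i\|\le C\exp\big(-c(\log n)^{1/\alpha}\big),$$
*where the constants also depend on $\alpha$. For the Markov chains above, the rate is polynomial in $n$.*

*Proof.* The hypothesis implies $\mathrm{Lip}(\infty,L)$. Assign both $u_j$ and $o_j$ to the site $j$. The matrix norm $\max_k\sum_j|M_{kj}|e^{\varrho(k,j)}$ is submultiplicative, and it is at most $L(A+\bar\eta)$ for $M=\nabla\mathbf v$. By Grönwall's inequality it is at most $C$ for the Jacobian of the flow. Hence $\beta_i(S)\le Ce^{-t}$ when $S$ is the ball of radius $t$ about $i$. The minimum in Eq. (3.7) is thus at most $C\exp(-cr^{1/\alpha})$. The other two terms are $\mathcal O(n^{-1/4})$ if the constant in $r$ is small. ∎

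In the general case, the exponential dependence on $r$ comes only from using the empirical measure inside each window. Fitting a measure instead reduces the sample size for the labels to $\exp(\mathcal O(\log^6(1/\varepsilon)))\log d$ at fixed $\sigma$. This variant uses the value of $L$ and is no longer training-free.

**Proposition 3.11.** *In the setting of Theorem 3.9, each $\hat\mu_S$ can be replaced by a minimum-distance estimate so that, with probability at least $1-\delta$,*
$$\max_i\|\hat T_i^{S_i}-T_i\|\le Ce^{-c\sqrt{\log r}}$$
*whenever $K\ge r^2$ and $J\ge\exp(C\log^3r)\log(d/\delta)$.*

*Proof.* Fix $S$ of size $s\le2r$, and put $\tau=r^{-6}$ and $A_*=A+\bar\eta+1$. Let $\mathcal P$ be the set of laws on $[-1,1]^s$ that satisfy $\mathrm{Lip}(2,L)$. For $V\sim\nu\in\mathcal P$, let $\pi_\nu$ be the law of $A_*V+Z$.

Consider the flow of $\nu$, without observations, from time $0$ to $2A_*$. By Lemmas 3.3 and 3.4(i), it is within $\tau$ in $L^2$ of its Hermite truncation at degree $N=\lceil C\log^2r\rceil$. These truncations lie in a ball of radius $C\sqrt s$ in a space of dimension at most $s(s+1)^N$. Hence the flows have a $3\tau$-net indexed by a set $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\le\exp(C\log^3r)$.

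Halving the output of the flow and adding $\mathcal N(0,\frac34\mathbf I)$ noise produces $\pi_\nu$. So $\{\pi_\nu:\nu\in\mathcal N\}$ is a $C\tau$-net in total variation.

The minimum-distance estimate [19, Chapter 6] selects from a finite list of densities. Its total variation error is at most three times the best error in the list, plus $C\sqrt{\log(2|\mathcal N|/\delta')/J}$, with probability at least $1-\delta'$. Apply it to the samples $A_*x_S^n+Z^n$, with fresh Gaussians $Z^n$ and $\delta'=\delta d^{-2r}/2$. We obtain $\nu\in\mathcal N$ with $\mathrm{TV}(\pi_\nu,\pi_{\mu_S})\le C\tau$.

If $\|G\|_{2\to2}\le A_*$, then $GV$ plus standard Gaussian noise can be simulated from $A_*V+Z$ by applying $G/A_*$ and adding independent noise. Thus, with $Z'$ another independent Gaussian, the laws of $(W_{a,S},X_S+Z')$ under $\mu_S$ and under $\nu$ are $C\tau$-close in total variation.

Let $\tilde m$ be the drift for $\nu$, and consider the statistic $\langle m^S-\tilde m,\ X_S+Z'-\tilde m\rangle$. Its mean is zero under $\nu$ and is $\mathbb E|m^S-\tilde m|^2$ under $\mu_S$. Its $L^2$ norm is at most $Cs$ under both laws. By Cauchy–Schwarz,
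$$\mathbb E|m^S-\tilde m|^2(a,W_{a,S})\le Cs\sqrt\tau\le Cr^{-2}\qquad(0\le a\le A).$$
The drift $\tilde m$ is $AL$-Lipschitz. Grönwall's inequality and Eq. (3.5) for $\nu$ therefore give $\|\hat T^S-T^S\|\le C/r$. The proof of Theorem 3.8 now applies with $e_1,e_2\le C/r$, and Eq. (3.4) gives the result. ∎

## 4. Sharpness of the error estimates

We test the estimates against lower bounds, taking $\eta=0$. Define the risk of a generator by
$$\mathcal R(F)=\frac1d\sum_i\|F_i-T_i^{\rm true}\|^2\ \ge\ \frac1d\,\mathrm W_2^2\big(\operatorname{Law}F(Y),\mu\big),$$
where $\mathrm W_2$ is the 2-Wasserstein distance. An estimator is any rule, possibly randomized, that builds $F$ from $J$ independent samples.

**Theorem 4.1.**

*(a) Let $\mu$ be uniform on $\{\pm1\}^d$, so that $\mathrm{Lip}(\infty,1)$ holds. If $F(Y)$ is a mixture of $J$ Gaussians with any centers, any weights and any common covariance, then*
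$$\mathcal R(F)\ge\frac1{49}\Big(1-\frac{2\log J}d\Big).$$

*(b) Let $d$ be even and $J\le\log_2d-2$. For every estimator there is a target on the cube that satisfies $\mathrm{Lip}(\infty,2)$ and has $\mathbb E\mathcal R(F)\ge1/3$.*

*(c) There is an absolute constant $c>0$ such that the following holds for large $d$ and $J\le cd$. For every estimator there is a target on the cube that satisfies $\mathrm{Lip}(2,1)$ and has $\mathbb E\mathcal R(F)\ge c$.*

*Proof.* (a) Couple $X\sim\mu$ with $U+G$, where $U$ is the random center and $G$ is the independent centered Gaussian. Put $w^2=\mathbb E|X-U-G|^2$. If $G_i$ has standard deviation $s_i>0$, then $U_i+G_i$ lies within $s_i/4$ of $\{\pm1\}$ with probability less than $1/2$. Hence $\mathbb E|G|^2\le32w^2$, and so $\mathbb E|X-U|^2\le49w^2$.

On the other hand, $\mathbb E\exp(\langle X,x\rangle-|x|^2/2)\le1$ for each center $x$. By Jensen's inequality, the maximum of these $J$ exponents has mean at most $\log J$. Therefore $\mathbb E|X-U|^2\ge d-2\log J$.

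(b) Choose a perfect matching of $[d]$ uniformly at random. Let matched coordinates of $X$ be equal, with independent uniform signs for different pairs. Every such target satisfies $\mathrm{Lip}(\infty,2)$. For a pair $\{i,j\}$, the ODE is $u_i'=u_j'=\tanh(a(u_i+u_j))$. Thus $T_i^{\rm true}=\operatorname{sign}(Y_i+Y_j)$.

Group the coordinates by their values in the $J$ samples, which gives at most $2^J$ classes. The posterior is uniform over the matchings that respect the classes. In a class of size $n$, the partner of $i$ is therefore uniform among the other $n-1$ members. For distinct $i,j,k$,
$$\mathbb E[\operatorname{sign}(Y_i+Y_j)\operatorname{sign}(Y_i+Y_k)]=\tfrac2\pi\arcsin\tfrac12=\tfrac13 .$$
The Bayes risk of coordinate $i$ is then $\frac23(1-\frac1{n-1})$. The whole class contributes at least $\frac23(n-2)$. The average risk is consequently at least $\frac23(1-2^{J+1}/d)\ge\frac13$.

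(c) At least half of the symmetric sign matrices have operator norm at most $C_0\sqrt d$, for an absolute constant $C_0$. A greedy Hamming packing of these matrices, after rescaling, gives symmetric $Q_1,\dots,Q_M$ with
$$M\ge e^{c_1d^2},\qquad\|Q_k\|_{2\to2}\le1,\qquad|Q_k-Q_l|^2\ge c_1d\quad(k\ne l).$$
Let $\gamma_k=\mathcal N(0,s^2(2\mathbf I+Q_k))$ for a small absolute constant $s$. Let $\mu_k$ be $\gamma_k$ conditioned on $[-1,1]^d$. Every tilt of $\mu_k$ is $(3s^2)^{-1}$-strongly log-concave. By the Brascamp–Lieb inequality its covariance is at most $3s^2\mathbf I$, so $\mathrm{Lip}(2,1)$ holds.

Šidák's inequality [20] bounds the Gaussian measure of the cube from below by the product of the measures of its $d$ slabs. Hence $\mathrm{KL}(\mu_k\|\gamma_k)\le4de^{-1/(6s^2)}$. Talagrand's transport inequality [21] then gives
$$\mathrm W_2^2(\mu_k,\gamma_k)\le6s^2\,\mathrm{KL}(\mu_k\|\gamma_k)\le24s^2de^{-1/(6s^2)}.$$
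For any coupling $(G,G')$ of $\gamma_k$ and $\gamma_l$,
$$s^2|Q_k-Q_l|=\big|\mathbb E[(G-G')G^\top+G'(G-G')^\top]\big|\le2\sqrt3\,s\,\big(\mathbb E|G-G'|^2\big)^{1/2}.$$
For small enough $s$, the triangle inequality now gives $\mathrm W_2(\mu_k,\mu_l)\ge s\sqrt{c_1d}/8$.

Each $\mu_k$ has density at most $e^d$ with respect to $\mathcal N(0,3s^2\mathbf I)$. So $J$ samples carry at most $Jd$ nats about a uniform index $k$. By Fano's inequality, when $J\le cd$ the $\mu_l$ nearest to the generated law is the wrong one with probability at least $1/2$. On that event $\mathcal R(F)\ge c_1s^2/256$. ∎

The generator of Theorem 3.9 always has $\mathcal R(F)\le9$, so its expected risk is at most $\varepsilon^2+9\delta$. Consequently, for fixed $L\ge2$ and a fixed, sufficiently small expected risk, the minimax sample size is $\Theta(\log d)$ for every $p\ne2$. For $p=2$ it is $\Omega(d)$.

## 5. Conclusion

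For targets on the cube, a dimension-free Lipschitz bound on the denoiser in any non-Euclidean $\ell_p$ norm controls the statistical error as well as the stability of the reverse ODE. When the bound holds for all diagonal noise levels, each coordinate of the exact flow is reproduced by the flow of a small marginal. The training-free model can then select and solve these marginal problems from $\mathcal O(\log d)$ samples. Neither the unlocalized Gaussian mixture nor a Euclidean Lipschitz bound suffices for this.

We have not determined the optimal dependence on the accuracy or on the inflation level. Two further questions are when the exhaustive window search can be avoided, and whether the posterior estimate remains uniform in time when iterated in a filter.
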